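# The Optimal Gap-Dependent Regret for Reinforcement Learning in Ergodic MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithmic regret guarantees for UCRL (Auer and Ortner, 2007) and for Reward-Biased Maximum Likelihood Estimation (RBMLE; Mete et al., 2021) concern Markov decision processes with $S$ states and $A$ actions, worst-case hitting time $T_p$, and a gap $\Delta$ between the two best policies. We determine how far such guarantees can be improved. If $H\le T_p$ bounds the span of the optimal bias, the minimax regret is of order $AH\min\{S,\sqrt{T_p}\}\log T/\Delta$, up to absolute constants, once $1/\Delta$ and the horizon $T$ exceed fixed polynomials. The number of states therefore stops mattering at $\sqrt{T_p}$, and the best bound that does not involve it is $AT_p^{3/2}\log T/\Delta$. The reason is a sharp inequality that limits how many states can each have a large effect on the long-run behavior of a chain. We also show that no learning rule satisfies the RBMLE bound as it is printed.

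**Keywords:** Reinforcement Learning; Markov Decision Process; Regret Lower Bound

## 1. Introduction

Consider a learner that steers a Markov chain on a finite set $X$. In state $x$ it picks an action $u$ from a finite set $U(x)$, earns a known reward $r(x,u)\in[0,1]$, and moves to a state drawn from an unknown distribution $p_{x,u}$. If $J^\star$ is the best achievable average reward, the regret of a learning rule $\phi$ is
$$R(\phi,p,T)=TJ^\star-\mathbb E\sum_{t=1}^T r(x(t),u(t)).$$
We ask how small the regret can be when there are at most $S$ states and $A$ actions, every policy reaches every state in expected time at most $T_p$, and the best deterministic policy beats all others by at least $\Delta$.

Kumar and Becker (1982) obtained sublinear regret by biasing the likelihood toward rewarding models. Lai and Robbins (1985) found the optimal coefficient of $\log T$ for bandits. Burnetas and Katehakis (1997) did so for ergodic MDPs, and Boone and Maillard (2025) extended the lower bound to communicating MDPs. These coefficients are asymptotic and are defined one instance at a time.

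Auer and Ortner (2007) gave a bound valid at all times, with coefficient $O(S^5AT_p\kappa_p^2/\Delta^2)$, where $\kappa_p\le T_p/2$ is a condition number. Jaksch et al. (2010) reduced the gap-dependent term to $O(S^2AD^2/\Delta)$, where $D\le T_p$ is the diameter. Asymptotically, $O(SAH^2/\Delta)$ is attainable (Tewari and Bartlett, 2007; Ok et al., 2018). Mete et al. (2021) studied RBMLE in the setting of Auer and Ortner, assuming a known lower bound $p_{\min}$ on the nonzero transition probabilities. With their bias constant at twice its threshold, their main theorem states a coefficient
$$O\big(S^8A^2/(p_{\min}\Delta^3)+\kappa_pSA\big).\tag{1}$$

Without a gap, the optimal regret is $\tilde\Theta(\sqrt{HSAT})$ (Jaksch et al., 2010; Boone and Zhang, 2024; Zamir et al., 2026). This suggests $SAH/\Delta$ as the limit of improvement. Episodic gap-dependent bounds point the same way, since they charge one term to each state-action pair (Simchowitz and Jamieson, 2019; Dann et al., 2021). For ergodic MDPs, this guess turns out to be correct only when $S=O(\sqrt{T_p})$. Our contributions are:

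1. We construct MDPs on which every learning rule, including RBMLE with any bias, has regret $\Omega(AH\min\{S,\sqrt{T_p}\}\log T/\Delta)$ (Theorem 1).
2. We match this up to an absolute constant. For small gaps the upper bound holds at every horizon and has no additive term (Theorem 2). Asymptotically it holds for every ergodic MDP (Theorem 3). Both results rest on a new inequality for the influence of single states (Lemma 1).
3. We show that no learning rule attains (1) (Proposition 1).

The two-mode gadget in our construction comes from Jaksch et al. (2010). Regret minimization by experimental design is due to Wagenmaker et al. (2021), and our log-determinant argument follows Kiefer and Wolfowitz (1960) and Lewis (1978). Cho and Meyer (2000) bound the effect of one perturbation of a chain by hitting times, whereas Lemma 1 places a joint budget on many separate perturbations.

## 2. System Model

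Let $Z$ be the set of pairs $z=(x,u)$. Write $p_zf=\sum_yp_z(y)f(y)$ and $\operatorname{sp}(f)=\max f-\min f$. Policies are stationary, the initial state is arbitrary, and $c,C$ denote positive absolute constants. The facts in this section are standard (Puterman, 1994; Bertsekas and Tsitsiklis, 1991).

**Definition 1 (Hitting Time).** Let $\nu_y\ge1$ be the number of transitions until the chain is next at $y$, and let $T_p=\max_\pi\max_{x,y}\mathbb E^\pi_x\nu_y$. The MDP is *ergodic* if $T_p<\infty$. (Mete et al. say "unichain" and call $T_p$ the mixing time.)

Put $V_y(y)=0$ and $V_y(x)=\max_\pi\mathbb E_x^\pi\nu_y$ for $x\ne y$. Then
$$V_y(x)=1+\max_up_{x,u}V_y\quad(x\neq y),\qquad 1+p_{y,u}V_y\le T_p.\tag{2}$$
Hence $T_p$ also bounds expected hitting times under history-dependent rules.

**Definition 2 (Occupancy).** The *occupancy* $\rho_\pi$ is the stationary distribution on $Z$ under $\pi$.

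The occupancies form the polytope $\mathcal P$ of probability vectors that satisfy
$$\sum_{x,u}\rho(x,u)\big(p_{x,u}f-f(x)\big)=0\quad\text{for all } f:X\to\mathbb R.\tag{3}$$
For each policy $\pi$ and each $f:Z\to\mathbb R$, the Poisson equation has a solution $\psi$:
$$\psi(x)+\langle\rho_\pi,f\rangle=\sum_u\pi(u|x)\big(f(x,u)+p_{x,u}\psi\big),\qquad \operatorname{sp}(\psi)\le T_p\operatorname{sp}(f).\tag{4}$$

**Definition 3 (Bias and Gaps).** The optimal bias $h$ solves $J^\star+h(x)=\max_u\{r(x,u)+p_{x,u}h\}$. The *action gap* is $\delta(x,u)=J^\star+h(x)-r(x,u)-p_{x,u}h\ge0$. The *policy gap* $\Delta_{\min}$ is the least positive value of $J^\star-\langle\rho_\pi,r\rangle$ over deterministic $\pi$.

We have $\operatorname{sp}(h)\le T_p$ and
$$\langle\rho,r+\delta\rangle=J^\star\ \ (\rho\in\mathcal P),\qquad \Big|R(\phi,p,T)-\mathbb E\sum_{t=1}^T\delta(x(t),u(t))\Big|\le\operatorname{sp}(h).\tag{5}$$
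For a deterministic policy $\pi$ and a pair $j=(x,u)$ that it does not use, $\pi^j$ denotes the policy that plays $u$ at $x$ and agrees with $\pi$ elsewhere.

**Assumption 1.** Fix integers $S,A\ge2$ and reals $\tau\ge160$, $H\in[8,\tau]$ and $\Delta\in(0,1]$. The MDP belongs to the class $\mathcal M$ defined by:

- $|X|\le S$ and $|U(x)|\le A$ for all $x$;
- $T_p\le\tau$ and $\operatorname{sp}(h)\le H$;
- the optimal deterministic policy $\pi^\star$ is unique, and $\Delta_{\min}\ge\Delta$.

The learner knows $Z$, $r$, $T$ and these five parameters. Taking $H=\tau$ removes the span constraint. We write
$$\Gamma=\frac{AH\min\{S,\sqrt\tau\}}{\Delta},\qquad Q=SA\tau .$$

## 3. The Hard Instances and the Learning Algorithm

**The hard instances:** Suppose $\Delta\le H/(400\tau)$, and set
$$k=\big\lfloor\min\{S/2,\sqrt{\tau/160}\}\big\rfloor,\qquad \eta=4/H,\qquad\theta=200\Delta,\qquad\lambda=1/(16k).$$
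A state $(i,m)$ consists of a position $i\in\mathbb Z_k$ and a mode $m\in\{0,1\}$. The reward is $m$. Mode 1 has a single action. Mode 0 has one *moving* action and $A-1$ *lingering* actions.

In the base instance $p^0$, the two coordinates are updated independently given the current pair.

1. The mode flips with probability $\eta(1-\theta)$ under a lingering action, and with probability $\eta$ otherwise.
2. With probability $\lambda$ the position is redrawn uniformly. Otherwise it stays fixed in mode 1 and advances by one under the moving action. Under a lingering action it advances with probability $1/k$ and stays with probability $1-1/k$.

For each lingering pair $j$, the instance $p^j$ differs from $p^0$ only in that the flip probability at $j$ is $\eta(1+\theta/10)$.

Lingering at any one position holds the chain there for a constant fraction of the time. The price is a hitting time of order $k^2$. Lemma 1 will show that every construction must pay this price.

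**The learning algorithm:** Let $L=3\log T$ and $\xi=Q^5\Delta$. All pairs are initially active. To *fetch* a sample of $(x,u)$, play active actions until the state is $x$, and then play $u$. This takes at most $2\tau$ steps in expectation.

*Phase I.* Run one episode for each $\zeta=1/\tau,\,1/(2\tau),\dots$, ending with the first value that is at most $Q^3\Delta$.

1. Fetch $\lceil S^2L/\zeta^2\rceil$ fresh samples of each active pair, and form the empirical kernel $\hat p$.
2. Compute the bias $\hat h$ and action gaps $\hat\delta$ of $(\hat p,r)$. Deactivate the pairs with $\hat\delta>3\tau^2\zeta$.

From now on $\hat p$ and $\hat h$ are frozen, and only active pairs are considered. Let $\hat\rho_\pi$ and $\hat{\mathcal P}$ be the occupancies and polytope of $\hat p$. Put
$$s(z)=1+\operatorname{Var}_{\hat p_z}(\hat h),\qquad \|v\|_n^2=\sum_zv(z)^2s(z)/n(z).$$

*Phase II.* Start with $\mathcal K=\hat{\mathcal P}$. Run one episode for each $\varepsilon=\xi,\,\xi/2,\dots$ that is at least $\Delta/4$.

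1. A *design* consists of an integer $N\ge1$ and a point $\bar\rho\in\mathcal K$. It prescribes the sample sizes $n(z)=\tau^2L+N\bar\rho(z)$. It is *adequate* if a translate of $\mathcal K$ lies in the absolutely convex hull of at most $2SA$ vectors $v_i$ with
$$\|v_i\|_n\le\gamma:=\varepsilon/(96\sqrt L).$$
Choose an adequate design with the least $N$.
2. Run the policy $\bar\pi$ with $\hat\rho_{\bar\pi}=\bar\rho$ for $N$ steps. Then fetch samples until each pair $z$ has at least $\lceil n(z)\rceil$ from this episode.
3. Let $\hat r(z)$ be the average of $r(z)+\hat h(y)-\hat p_z\hat h$ over the first $\lceil n(z)\rceil$ successor states $y$ of $z$ in this episode. Replace $\mathcal K$ by
$$\big\{\rho\in\mathcal K:\ \langle\rho,\hat r\rangle\ge\max_{\rho'\in\mathcal K}\langle\rho',\hat r\rangle-\varepsilon/4\big\}.$$

Finally, follow a deterministic policy $\pi$ with $\hat\rho_\pi\in\mathcal K$. If an instruction cannot be carried out, act arbitrarily from then on. The procedure is cut off at time $T$.

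## 4. Preliminary Results

The lemmas are proved in the appendices. The first is the source of the square root.

**Lemma 1 (Influence).** Let $\pi$ be a deterministic policy of an ergodic MDP, with stationary state distribution $\mu$. Let $s:Z\to[0,\infty)$ and $W>0$ satisfy $\langle\rho,s\rangle\le W$ on $\mathcal P$. For each pair $j$ not used by $\pi$, define
$$w_j=\frac1{2W}\sum_zs(z)\,\big|\rho_{\pi^j}(z)-\rho_\pi(z)\big|\in[0,1].$$
If $\mathcal J$ is a set of such pairs with at most one at each state, then
$$\sum_{j=(x,u)\in\mathcal J}\frac{w_j}{\mu(x)}\le T_p\qquad\text{and}\qquad\sum_{j\in\mathcal J}\sqrt{w_j}\le\sqrt{T_p}.\tag{6}$$
Consequently, if each state has at most $A$ actions, the sum of $\sqrt{w_j}$ over all pairs not used by $\pi$ is at most $(A-1)\min\{|X|,\sqrt{T_p}\}$.

For $s\equiv W=1$, the number $w_j$ is a total variation distance. In that case a deterministic cycle with duplicated actions attains equality in both parts of (6). The same choice shows that $\Delta_{\min}\le T_p/|X|^2$ whenever the optimal policy is unique and every state has at least two actions.

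The next two lemmas give the lower bound.

**Lemma 2.** The instances $p^0$ and $p^j$ belong to $\mathcal M$. The optimal policy of $p^0$ never lingers, and that of $p^j$ uses $j$. Each lingering pair $j$ has action gap $\theta/2$ in $p^0$, and $KL(p^0_j,p^j_j)\le3\eta\theta^2$.

**Lemma 3.** Let $p^0$ and $p^j$, $j\in\mathcal J$, be any members of $\mathcal M$ such that $p^j$ differs from $p^0$ only in the transitions of the pair $j$, and $j$ is optimal in $p^j$ but not in $p^0$. Let $\delta^0$ be the action gaps of $p^0$. If $T\ge(20\tau/\Delta)^8$ and $\phi$ has regret at most $T^{1/8}$ on each of these instances, then
$$R(\phi,p^0,T)\ge\frac{\log T}4\sum_{j\in\mathcal J}\frac{\delta^0(j)}{KL(p^0_j,p^j_j)}-H.$$

The upper bounds use two estimates of a standard kind.

**Lemma 4.** Every $\rho\in\mathcal P$ satisfies $\sum_z\rho(z)\operatorname{Var}_{p_z}(h)\le2\operatorname{sp}(h)$.

**Lemma 5.** If $T_p\le\tau$ and $\max_z\|\hat p_z-p_z\|_1\le\zeta\le1/\tau$, then for every policy $\pi$,
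$$T_{\hat p}\le2\tau,\quad\|\hat\rho_\pi-\rho_\pi\|_1\le\tau\zeta,\quad\operatorname{sp}(\hat h-h)\le2\tau^2\zeta,\quad\|\hat\delta-\delta\|_\infty\le3\tau^2\zeta .$$

The last lemma converts small influences into small designs.

**Lemma 6.** Suppose that $\hat p$ is ergodic and $\langle\rho,s\rangle\le3H$ on $\hat{\mathcal P}$. Let $w_j$ be as in Lemma 1 for $\hat p$, the policy $\pi^\star$ and $W=3H$. Let $g$ be a linear function that vanishes at $\hat\rho_{\pi^\star}$ and is at least $\Delta/2$ at $\hat\rho_\pi$ for every other deterministic $\pi$. Let $\varepsilon\ge\Delta/4$, and let $\mathcal K$ be a compact convex set with
$$\{\rho\in\hat{\mathcal P}:g(\rho)\le\varepsilon/4\}\subseteq\mathcal K\subseteq\{\rho\in\hat{\mathcal P}:g(\rho)\le\varepsilon\}.\tag{7}$$
Then there is an adequate design with
$$N\le1+CHL\sum_j\min\{1/\varepsilon^2,\ w_j/\Delta^2\}.$$

## 5. Regret Analysis

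**Theorem 1.** If $\Delta\le H/(400\tau)$ and $T\ge(Q/\Delta)^{16}$, then every learning rule $\phi$ satisfies
$$\sup_{p\in\mathcal M}R(\phi,p,T)\ge c\,\Gamma\log T.$$

*Proof.* Since $\Gamma\le Q/\Delta\le T^{1/16}$, we have $T^{1/8}\ge\Gamma\log T/16$. We may therefore assume that the regret is at most $T^{1/8}$ on every hard instance. Lemmas 2 and 3 then give
$$R(\phi,p^0,T)\ge\frac{\log T}{4}\cdot\frac{k(A-1)}{6\eta\theta}-H=\frac{k(A-1)H\log T}{19200\,\Delta}-H.$$
The first term exceeds $2H$, because $1/\Delta\ge400$ and $\log T\ge100$. Finally, $k\ge\min\{S,\sqrt\tau\}/26$. ∎

Every transition probability of every hard instance is at least $\eta/(32k^2)$. The bound thus persists when the learner is told the supports and a common lower bound $p_{\min}$, as in Mete et al. (2021).

**Theorem 2.** If $\Delta\le Q^{-12}$, then the algorithm of Section 3 satisfies
$$R(\phi,p,T)\le C\,\Gamma\log T\qquad\text{for all }p\in\mathcal M\text{ and }T\ge2 .$$
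Hence the minimax regret over $\mathcal M$ is $\Theta(\Gamma\log T)$ for $T\ge(Q/\Delta)^{16}$.

*Proof.* We may assume $T\ge1/\Delta$, since the regret is at most $T$. By (5), it suffices to bound the expected sum of the action gaps played, which we call the *cost*. We bound it for the procedure without the cutoff.

Generate the transitions of each episode from fresh independent i.i.d. sequences, one for each pair. The sample sizes are fixed when the episode begins, so the samples used are independent given the past. Each episode below has a success event. We bound its expected cost conditionally on a past in which all earlier episodes succeeded.

*(i) Cost of Phase I.* An episode succeeds if $\|\hat p_z-p_z\|_1\le\zeta$ for all active $z$. By Hoeffding's inequality, it fails with probability at most $2S^2Ae^{-2L}$.

While the pairs of $\pi^\star$ are active, the restricted MDP has the same $J^\star$, $h$ and $\delta$ as the original. By Lemma 5, a successful episode keeps these pairs and leaves only pairs with $\delta\le6\tau^2\zeta$. So all pairs played in the episode with parameter $\zeta$ have $\delta\le12\tau^2\zeta$. This also holds in the first episode, where $\delta\le1+H$.

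The expected cost of that episode is at most
$$SA\cdot\frac{2S^2L}{\zeta^2}\cdot2\tau\cdot12\tau^2\zeta\le\frac{12Q^3L}\zeta .$$
The last $\zeta$ exceeds $Q^3\Delta/2$, so Phase I costs at most $48L/\Delta$.

*(ii) Reduction to a known kernel.* The last $\zeta$ satisfies $16\tau^2\zeta\le\xi$. Therefore, on the active pairs,
$$\delta\le\xi,\qquad\|\hat\rho_\pi-\rho_\pi\|_1\le\xi,\qquad\operatorname{sp}(\hat h-h)\le\xi,\qquad\text{where }\ \xi^2\le\Delta/Q^2.\tag{8}$$
Put $r^\circ(z)=r(z)+(p_z-\hat p_z)h$, so that
$$\delta(x,u)=J^\star+h(x)-r^\circ(x,u)-\hat p_{x,u}h.$$
By (3) for $\hat p$, the function $g(\rho)=\langle\rho,\delta\rangle$ equals $J^\star-\langle\rho,r^\circ\rangle$ on $\hat{\mathcal P}$. It vanishes at $\hat\rho_{\pi^\star}$. By (5) and (8), it is at least $\Delta-\xi^2\ge\Delta/2$ at $\hat\rho_\pi$ for every other deterministic $\pi$.

Lemma 4, applied to $(\hat p,r)$, gives $\langle\rho,s\rangle\le1+2(H+\xi)\le3H$ on $\hat{\mathcal P}$. Since $T_{\hat p}\le2\tau$, Lemma 1 gives
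$$\sum_j\sqrt{w_j}\le A\min\{S,\sqrt{2\tau}\}.\tag{9}$$

*(iii) Correctness of Phase II.* Each observation $r(z)+\hat h(y)-\hat p_z\hat h$ has the following properties:

- its mean is $r^\circ(z)+(p_z-\hat p_z)(\hat h-h)$, which is within $\xi^2$ of $r^\circ(z)$;
- it differs from its mean by at most $\operatorname{sp}(\hat h)\le2\tau$;
- its variance is at most $p_z(\hat h-\hat p_z\hat h)^2\le\operatorname{Var}_{\hat p_z}(\hat h)+2\tau^2\zeta\le s(z)$.

Let $e=\hat r-\mathbb E\hat r$ and fix a vector $v$. Then $\langle v,e\rangle$ is a sum of independent centered terms with total variance at most $\|v\|_n^2$. Since $s\ge1$ and $n\ge\tau^2L$, each term is bounded in absolute value by $2\tau|v(z)|/n(z)\le2\|v\|_n/\sqrt L$. Bernstein's inequality gives $|\langle v,e\rangle|\le3\sqrt L\|v\|_n$ with probability at least $1-2e^{-L}$.

The episode succeeds if this holds for all the vectors $v_i$ of its design. In that case, for all $\rho,\rho'\in\mathcal K$,
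$$|\langle\rho-\rho',\hat r-r^\circ\rangle|\le6\sqrt L\,\gamma+2\xi^2\le\varepsilon/8 .$$

We now check (7) by induction. It holds initially because $g\le\xi$. A retained point has $g\le\varepsilon/4+\varepsilon/8\le\varepsilon/2$, by comparison with $\hat\rho_{\pi^\star}\in\mathcal K$. A point $\rho\in\hat{\mathcal P}$ with $g(\rho)\le\varepsilon/8$ lies in $\mathcal K$ and is retained, because
$$\langle\rho'-\rho,\hat r\rangle\le g(\rho)+\varepsilon/8\le\varepsilon/4\quad\text{for all }\rho'\in\mathcal K.$$
Thus (7) holds with $\varepsilon/2$ in place of $\varepsilon$.

At the end, $\mathcal K$ contains $\hat\rho_{\pi^\star}$ and $g<\Delta/4$ on $\mathcal K$. The algorithm therefore commits to $\pi^\star$, which costs nothing.

*(iv) Cost of Phase II.* By (4), (7) and (8), running $\bar\pi$ for $N$ steps has expected cost at most $N(\varepsilon+\xi^2)+\tau\xi$.

Let $N_z$ count the plays of $z$ in this run, and apply (4) to the indicator of $z$. It expresses $N_z-N\rho_{\bar\pi}(z)$ as a martingale with increments bounded by $\tau+1$, plus a remainder bounded by $\tau$. Hence $\mathbb E|N_z-N\rho_{\bar\pi}(z)|\le3\tau\sqrt N$. By (8), the expected number of samples left to fetch is at most
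$$N\xi+SA\big(2\tau^2L+3\tau\sqrt N\big).$$
Each has expected cost at most $2\tau\xi$.

From $\xi^2\le4\varepsilon/Q^2$ and $\xi\le Q^{-7}$ we obtain
$$(1+2\tau)\xi^2\le\varepsilon,\qquad 6Q\tau\xi\sqrt N\le N\varepsilon+36\tau^2,\qquad\tau\xi+4Q\tau^2\xi L\le L.$$
The episode therefore costs at most $3N\varepsilon+36\tau^2+L$. There are at most $3+5\log_2Q\le Q$ episodes, so the last two terms contribute at most $L/\Delta$ in total.

For the first term, Lemma 6 gives
$$\sum_\varepsilon N\varepsilon\le2\xi+CHL\sum_j\sum_\varepsilon\min\Big\{\frac1\varepsilon,\frac{w_j\varepsilon}{\Delta^2}\Big\}\le2\xi+\frac{4CHL}{\Delta}\sum_j\sqrt{w_j}.$$
Here we summed a geometric series on each side of $\varepsilon=\Delta/\sqrt{w_j}$. By (9), the result is $O(\Gamma L)$.

*(v) Cost after a failure.* Phase I has at most $T$ episodes, and $T\ge Q^{12}$. Some episode fails with probability at most
$$2TS^2Ae^{-2L}+4QSAe^{-L}\le T^{-2}.$$
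The cost up to time $T$ never exceeds $2\tau T$, so failures add at most 1.

Adding (i), (iv) and (v) proves the theorem. ∎

Asymptotically, neither a small gap nor a unique optimal policy is needed. Burnetas and Katehakis (1997) proved that, for ergodic MDPs with known rewards and known supports, an index rule satisfies $\limsup_TR/\log T\le B(p)$, where
$$B(p)=\sum_{z:\,\delta(z)>0}\frac{\delta(z)}{I(z)},\qquad I(z)=\inf\{KL(p_z,q):\ qh>p_zh+\delta(z)\}.$$
Here $q$ ranges over distributions with the same support as $p_z$, and $\inf\emptyset=\infty$.

**Theorem 3.** Every ergodic MDP with at most $A$ actions per state and at least one suboptimal policy satisfies
$$B(p)\le\frac{24(A-1)\operatorname{sp}(h)\min\{|X|,\sqrt{T_p}\}}{\Delta_{\min}}\le\frac{24\,A\,T_p^{3/2}}{\Delta_{\min}}.$$

*Proof.* Write $H_0=\operatorname{sp}(h)$. If $H_0=0$, then $B(p)=0$. Otherwise let $s(z)=\operatorname{Var}_{p_z}(h)+H_0\delta(z)$.

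Suppose that $q$ is feasible for $I(z)$, which forces $\delta(z)\le H_0$. Put $Y=h-p_zh-\delta(z)$ and $t=\delta(z)/(2s(z))$. Then $tY\le1/2$, $qY\ge0$ and $p_zY^2\le s(z)$. The variational inequality for $KL$, together with $\log(1-a)\ge-a-a^2$ for $a\le1/2$, gives
$$KL(p_z,q)\ge p_z\log(1-tY)-\log(1-t\,qY)\ge t\delta(z)-t^2s(z)=\frac{\delta(z)^2}{4s(z)}.$$

By Lemma 4 and (5), Lemma 1 applies with $W=3H_0$ to any optimal deterministic policy $\pi$. If $\delta(j)>0$, then (5) gives $\rho_{\pi^j}(j)\delta(j)\ge\Delta_{\min}$. Since $\rho_\pi(j)=0$,
$$\frac{\delta(j)}{I(j)}\le\frac{4s(j)\rho_{\pi^j}(j)}{\Delta_{\min}}\le\frac{24H_0w_j}{\Delta_{\min}}.$$
Sum over $j$ and use $w_j\le\sqrt{w_j}$. ∎

The hard family is finite and has a common support. Theorems 1 and 3 therefore show that, with known supports, the best worst-case asymptotic coefficient of $\log T$ over $\mathcal M$ is $\Theta(\Gamma)$ for all $\Delta\le H/(400\tau)$. When $H=\tau$, this covers every $\Delta\le1/400$.

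## 6. An Example

The leading term of (1) involves neither $H$ nor $T_p$, although a factor $T_p$ appears in the proof given by Mete et al. (2021). Some such factor is necessary.

**Proposition 1.** No learning rule has $\limsup_TR/\log T$ bounded by (1) on all ergodic MDPs, even if it knows the supports and the exact values of $p_{\min}$ and $\Delta=\Delta_{\min}$.

*Proof.* Take a hub with reward $1/2$ and two ladders of $\ell$ states, one with reward 1 and the other with reward 0. From each rung the chain either climbs one step or returns to the first rung, with equal probability. Climbing from the top rung leads to the hub. A visit to a ladder lasts $G=2^{\ell+1}-2$ steps on average.

Only the hub offers a choice, and from it the chain enters the first rung of one of the ladders. Under the first action it enters the rewarding ladder with probability $1/2$. Under the second, this probability is $1/2-\theta$ in $p^0$ and $1/2+\theta$ in $p^1$, where $\theta=\ell^{-2}$. A common action set can be obtained by duplicating the ladder action.

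Both instances have $p_{\min}=1/2-\theta$, $\Delta_{\min}=\theta G/(G+1)$ and $\kappa_p\le T_p=O(G)$. So (1) is $O(\ell^{14}+\ell G)$ on both.

In $p^0$, the second action has action gap $\theta G$, and its divergence from its counterpart in $p^1$ is $O(\theta^2)$. By Lemma 3, any rule with logarithmic regret on both instances has coefficient at least $cG/\theta=c\ell^2G$ on $p^0$. This exceeds (1) for large $\ell$. ∎

## 7. Concluding Remarks

Regret bounds stated in terms of the policy gap and the hitting time can be lowered to $AH\min\{S,\sqrt{T_p}\}\log T/\Delta$, and no further. A policy gap requires each suboptimal action to have a visible effect on long-run behavior. A hitting time bound that holds for all policies allows only about $\sqrt{T_p}$ states to have a large effect.

The exponents 12 and 16 were not optimized. The matching algorithm is not a form of RBMLE, and we do not claim that its designs can be computed efficiently. Whether a reward-biased rule attains the optimal coefficient remains open.

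## References

- P. Auer and R. Ortner. Logarithmic online regret bounds for undiscounted reinforcement learning. *NIPS 19*, 2007.
- D. Bertsekas and J. Tsitsiklis. An analysis of stochastic shortest path problems. *Math. Oper. Res.* 16, 1991.
- V. Boone and O.-A. Maillard. The regret lower bound for communicating Markov decision processes. arXiv:2501.13013, 2025.
- V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*, 2024.
- A. Burnetas and M. Katehakis. Optimal adaptive policies for Markov decision processes. *Math. Oper. Res.* 22, 1997.
- G. Cho and C. Meyer. Markov chain sensitivity measured by mean first passage times. *Linear Algebra Appl.* 316, 2000.
- C. Dann, T. Marinov, M. Mohri and J. Zimmert. Beyond value-function gaps. arXiv:2107.01264, 2021.
- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR* 11, 2010.
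- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12, 1960.
- P. R. Kumar and A. Becker. A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automat. Control* 27, 1982.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6, 1985.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.* 63, 1978.
- A. Mete, R. Singh, X. Liu and P. R. Kumar. Reward biased maximum likelihood estimation for reinforcement learning. *L4DC*, 2021. arXiv:2011.07738.
- J. Ok, A. Proutiere and D. Tranos. Exploration in structured reinforcement learning. *NeurIPS*, 2018.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. arXiv:1905.03814, 2019.
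- A. Tewari and P. Bartlett. Optimistic linear programming gives logarithmic regret for irreducible MDPs. *NIPS*, 2007.
- A. Wagenmaker, J. Katz-Samuels and K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.
- G. Zamir, M. Zurek and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

## Appendix A. Proof of Lemma 1

We build an auxiliary chain from the slack in (2). For $x\ne y$, put
$$\sigma_y(x,u)=V_y(x)-1-p_{x,u}V_y\ge0,\qquad t_y=1+p_{y,\pi(y)}V_y\le T_p.$$
If $\rho\in\mathcal P$ uses only the action $\pi(y)$ at $y$, then (3) with $f=V_y$ reads
$$\rho(y,\pi(y))\,t_y=1+\sum_{x\ne y}\sum_u\rho(x,u)\sigma_y(x,u).\tag{10}$$
Define
$$K(y,x)=\frac{\mu(x)\sigma_y(x,\pi(x))}{\mu(y)t_y}\quad(x\ne y),\qquad K(y,y)=0.$$
By (10) for $\rho_\pi$, row $y$ of $K$ sums to $1-1/(\mu(y)t_y)$. Thus $K$ describes a chain that is killed at each visit to $y$ with probability $1/(\mu(y)t_y)$.

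Let $q(y,x)$ be the probability that this chain, started at $y$, ever visits $x$, with $q(x,x)=1$. The events "the chain is killed at its first visit to $x$" are disjoint for different $x$. Hence $\sum_xq(y,x)/(\mu(x)t_x)\le1$, and so
$$\sum_x\frac{q(y,x)}{\mu(x)}\le T_p\quad\text{for every }y.\tag{11}$$

Fix $j=(x,u)\in\mathcal J$. Let $a(y)=1-\rho_{\pi^j}(y,\pi(y))/\mu(y)$ be the relative loss of occupancy at $(y,\pi(y))$. Then $a(x)=1$. For $y\ne x$, subtracting (10) for $\rho_{\pi^j}$ from (10) for $\rho_\pi$ gives
$$a(y)=\sum_{y'}K(y,y')a(y')-\frac{\rho_{\pi^j}(j)\sigma_y(j)}{\mu(y)t_y}\le(Ka)(y).$$
The function $q(\cdot,x)$ satisfies $q=Kq$ away from $x$, and it agrees with $a$ at $x$. All row sums of $K$ are below 1, so $a-q(\cdot,x)$ cannot have a positive maximum. Therefore
$$(\rho_\pi-\rho_{\pi^j})_+(y,\pi(y))\le\mu(y)q(y,x).$$
The positive part vanishes at all other pairs. By (11), every $f:Z\to[0,\infty)$ then satisfies
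$$\sum_{j=(x,u)\in\mathcal J}\frac{\langle(\rho_\pi-\rho_{\pi^j})_+,f\rangle}{\mu(x)}\le T_p\langle\rho_\pi,f\rangle.\tag{12}$$

Let $\delta_s\ge0$ be the action gaps of the MDP with reward $s$, and take $f=s+\delta_s$. By the first identity in (5), $\langle\rho,f\rangle$ is constant on $\mathcal P$, and this constant is at most $W$. The positive and negative parts of $\rho_\pi-\rho_{\pi^j}$ thus have the same $f$-weight, and
$$2Ww_j\le\langle|\rho_\pi-\rho_{\pi^j}|,f\rangle=2\langle(\rho_\pi-\rho_{\pi^j})_+,f\rangle .$$
Now (12) gives the first inequality in (6). The second follows by Cauchy–Schwarz, since $\sum_x\mu(x)=1$. For the last claim, split the unused pairs into $A-1$ sets with at most one pair at each state, and apply both (6) and $w_j\le1$ to each set. ∎

## Appendix B. Proof of Lemma 2

*(i) Hitting times.* Since $\eta,\theta\le1/2$, all flip probabilities lie in $[\eta/2,2\eta]$. Fix a target $(i,m)$. Each transition that lands in mode $m$ lands at position $i$ with conditional probability at least $\lambda/k$. So at most $16k^2$ such transitions are needed on average.

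Before the target is hit, the expected number of sojourns in the other mode is at most $1+2\eta\cdot16k^2$. Each has mean length at most $2/\eta$. Hence $T_p\le80k^2+2/\eta\le\tau$.

*(ii) Average rewards.* Let $h_0(i,m)=m/(2\eta)$. Call a lingering pair *bad* unless it is the pair $j$ in the instance $p^j$. The quantity $r(x,u)+p_{x,u}h_0-h_0(x)$ equals $1/2-\theta/2$ at bad pairs, $1/2+\theta/20$ at $j$ in $p^j$, and $1/2$ elsewhere. By (3),
$$\langle\rho_\pi,r\rangle=\tfrac12-\tfrac\theta2\,\rho_\pi(\text{bad pairs})+\tfrac\theta{20}\,\rho_\pi(j),\tag{13}$$
where the last term is absent in $p^0$. The left side is the mass of mode 1, so mode 0 has mass $\mu_0\ge19/40$.

*(iii) Lingering is visible.* Suppose that a deterministic policy lingers at every position of a nonempty set $F$, and at no more than one other position. We claim that $F\times\{0\}$ has stationary mass $\beta\ge1/10$.

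Let $f(i)$ be the expected time to reach $F$ from $i$ when the mode is held at 0 and redraws are suppressed, with $f=0$ on $F$. Then $0\le f\le2k$. In the actual chain, a redraw raises $f$ by at most $2k$. Without a redraw, the mean increment of $f$ is $0$ in mode 1, is $-1$ in mode 0 outside $F$, and is at most $2$ on $F\times\{0\}$. By (3),
$$0\le2k\lambda+(1-\lambda)\big(2\beta-(\mu_0-\beta)\big).$$
This gives $3\beta\ge19/40-2/15$, which proves the claim.

*(iv) Gaps.* In $p^0$, (13) and (iii) show that every deterministic policy that lingers earns at most $1/2-\theta/20$. The remaining policy earns $1/2$.

In $p^j$, a deterministic policy that uses a bad pair earns at most $1/2-\theta/20+\theta/20=1/2$. The policy that never lingers earns $1/2$. The policy that lingers only at $j$ earns at least $1/2+\theta/200=1/2+\Delta$. So every instance has a unique optimal policy and $\Delta_{\min}\ge\Delta$.

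*(v) Spans and divergences.* In $p^0$ the optimal bias is $h_0$. Its span is $H/8$, and the lingering pairs have action gap $\theta/2$. In $p^j$, the function $h-h_0$ solves the Poisson equation of the optimal policy for a reward of span $\theta/20$. By (4), $\operatorname{sp}(h)\le H/8+10\Delta\tau\le H$.

The rows $p^0_j$ and $p^j_j$ differ only in the law of the mode flip. The divergence between Bernoulli laws with means $a$ and $b$ is at most $(a-b)^2/(b(1-b))$. Here this is at most $1.21\,\eta\theta^2/0.475\le3\eta\theta^2$. ∎

## Appendix C. Proof of Lemma 3

In any member of $\mathcal M$, every suboptimal pair has $\delta\ge\Delta$. This follows from (5), applied to a change of $\pi^\star$ at one state. On each instance, the expected number of suboptimal plays is therefore at most $(T^{1/8}+H)/\Delta\le T^{1/4}/10$.

Let $n=\lceil\sqrt T\rceil$, let $N_j$ count the plays of $j$, and let $\mathcal E=\{N_j\ge n/2\}$. Markov's inequality gives $\mathbb P^0(\mathcal E)\le T^{-1/4}/5$.

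Under $p^j$, the event $\mathcal E^c$ implies one of two things. Either there are at least $n/2$ suboptimal plays, which has probability at most $T^{-1/4}/5$. Or the state of $j$ is visited fewer than $n$ times, which has probability at most $n\tau/T\le T^{-1/4}/10$, because $n$ visits take at most $n\tau$ transitions on average.

The divergence between the two laws of the history is $\mathbb E^0[N_j]\,KL(p_j^0,p_j^j)$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) now gives
$$\tfrac12\exp\big(-\mathbb E^0[N_j]\,KL(p^0_j,p^j_j)\big)\le\mathbb P^0(\mathcal E)+\mathbb P^j(\mathcal E^c)\le\tfrac12T^{-1/4}.$$
Solve for $\mathbb E^0[N_j]$ and apply (5). ∎

## Appendix D. Proof of Lemma 6

If $\pi^\star$ is the only policy, then $\mathcal K$ is a point and $N=1$ suffices. Otherwise write $\rho^\star=\hat\rho_{\pi^\star}$, and let $\rho^j$ be the occupancy of $(\pi^\star)^j$ under $\hat p$.

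*(i) Decomposition into single changes.* Every $\rho\in\hat{\mathcal P}$ satisfies
$$\rho-\rho^\star=\sum_j\frac{\rho(j)}{\rho^j(j)}(\rho^j-\rho^\star).$$
Indeed, the difference of the two sides is supported on the pairs of $\pi^\star$, satisfies the balance equations, and has total mass zero. It vanishes by irreducibility.

Put $b_j=\min\{1,\varepsilon/(4g(\rho^j))\}\,(\rho^j-\rho^\star)$. Then $\Delta/16\le g(b_j)\le\varepsilon/4$, and $\rho^\star+b_j\in\mathcal K$ by (7). Applying $g$ to the decomposition shows that every $\rho\in\mathcal K$ can be written as
$$\rho-\rho^\star=\sum_jc_jb_j,\qquad c_j\ge0,\qquad\sum_jc_j\le\Lambda:=16\varepsilon/\Delta.\tag{14}$$

*(ii) The design.* Call $j$ *heavy* if $w_j\Lambda^2>1$, and *light* otherwise. Put $d=\sum_j\min\{1,w_j\Lambda^2\}>0$ and $M=36H/\gamma^2$. For $\tilde\rho\in\mathcal K$, let
$$n=\tau^2L+Md\,\tilde\rho+M\sum_{j\text{ light}}w_j\Lambda^2\,(2\rho^\star+b_j).$$
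By convexity, $n=\tau^2L+N'\bar\rho$ for some $\bar\rho\in\mathcal K$ and $N'\le3Md$. We have $2\rho^\star+b_j\ge|b_j|$ and $\langle|b_j|,s\rangle\le6Hw_j$. Hence every light $j$ satisfies
$$\|b_j\|_n^2\le6H/(M\Lambda^2).\tag{15}$$

Let $E$ be the span of the heavy vectors $b_j$, so that $\dim E\le d$. Let $\Pi$ be the orthogonal projection onto $E$ for the norm $\|\cdot\|_n$. With $\mathbf 1_z$ the coordinate vectors, the numbers $\omega(z)=\|\Pi\mathbf 1_z\|_n^2/\|\mathbf 1_z\|_n^2$ sum to $\dim E$.

Fix a basis of $E$, and let $a_z$ list the $z$-th coordinates of its members. Its Gram matrix is $G=\sum_za_za_z^\top s(z)/n(z)$, and $\omega(z)=a_z^\top G^{-1}a_z\,s(z)/n(z)$. Therefore
$$\partial\log\det G/\partial n(z)=-\omega(z)/n(z).$$
Choose $\tilde\rho$ to minimize $\log\det G$ over the compact convex set $\mathcal K$. If $E=\{0\}$, choose it arbitrarily. First-order optimality gives, for every $\rho\in\mathcal K$,
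$$\sum_z\rho(z)\frac{\omega(z)}{n(z)}\le\sum_z\tilde\rho(z)\frac{\omega(z)}{n(z)}\le\frac{\dim E}{Md}\le\frac1M .$$
By Cauchy–Schwarz,
$$\sum_z\rho(z)\|\Pi\mathbf 1_z\|_n=\sum_z\rho(z)\sqrt{s(z)\omega(z)/n(z)}\le\sqrt{3H/M}.\tag{16}$$

*(iii) Adequacy.* The map $I-\Pi$ annihilates the heavy vectors. So (14) gives, for $\rho\in\mathcal K$,
$$\rho-\rho^\star=\sum_z(\rho-\rho^\star)(z)\,\Pi\mathbf 1_z+\sum_{j\text{ light}}c_j(I-\Pi)b_j .$$
By (14), (15) and (16), the norms of the terms on the right add up to at most
$$(2\sqrt3+\sqrt6)\sqrt{H/M}\le\gamma.$$
Rescale the nonzero vectors among $\Pi\mathbf 1_z$ and $(I-\Pi)b_j$ to have norm $\gamma$. There are at most $2SA$ of them, and their absolutely convex hull contains $\mathcal K-\rho^\star$.

Rounding $N'$ up to an integer $N$ can only decrease these norms. The design $(N,\bar\rho)$ is thus adequate, and $N\le1+3Md$ gives the stated bound. ∎

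## Appendix E. Auxiliary Results

*Proof of Lemma 4.* Normalize $h$ so that $\min h=0$. By (3), the sum equals
$$\sum_{x,u}\rho(x,u)\big(h(x)^2-(p_{x,u}h)^2\big).$$
We have $h(x)-p_{x,u}h\le r(x,u)+\delta(x,u)$ and $0\le h(x)+p_{x,u}h\le2\operatorname{sp}(h)$. By (5), the sum is at most $2\operatorname{sp}(h)J^\star\le2\operatorname{sp}(h)$. ∎

*Proof of Lemma 5.* We use $|(\hat p_z-p_z)f|\le\zeta\operatorname{sp}(f)/2$ throughout.

By (2), $2V_y(x)\ge1+\hat p_{x,u}(2V_y)$ for $x\ne y$. Hitting times under $\hat p$ are therefore at most $2V_y$. Return times are at most $\max_u(1+2\hat p_{y,u}V_y)\le2\tau$.

For $f:Z\to[0,1]$, averaging (4) against the state marginal of $\hat\rho_\pi$ gives
$$\langle\hat\rho_\pi-\rho_\pi,f\rangle=\sum_z\hat\rho_\pi(z)(\hat p_z-p_z)\psi\le\tau\zeta/2.$$
This proves the second claim.

The pair $(J^\star,h)$ solves the optimality equation for the kernel $\hat p$ and the reward $r^\circ=r+(p-\hat p)h$, with the same action gaps $\delta$. Since $\|r^\circ-r\|_\infty\le\tau\zeta/2$, the optimal gain $\hat J$ of $(\hat p,r)$ is within $\tau\zeta/2$ of $J^\star$.

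For $x\neq y$, the difference $h(x)-h(y)$ is the largest expected sum of $r^\circ-J^\star$ collected from $x$ before reaching $y$ under $\hat p$. The difference $\hat h(x)-\hat h(y)$ is the same quantity for $r-\hat J$. Hence $\operatorname{sp}(\hat h-h)\le2\tau\cdot\tau\zeta$. Finally,
$$|\hat\delta-\delta|\le\tau\zeta+\operatorname{sp}(\hat h-h)\le3\tau^2\zeta.\qquad∎$$
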